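# Equivariant Graph Networks Transform Their Covariates to Distinguish All Point Clouds in Three Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing on interatomic distances cannot distinguish all three-dimensional point clouds. The architectures known to distinguish them all work with triples of points, or with tensors whose degree grows with the cloud. The widely used E(n)-equivariant graph network (EGNN) does neither, and to our knowledge its completeness has remained open. We prove that **EGNN is complete in three dimensions**, with no genericity assumption and with a single position vector per point. It therefore approximates every continuous invariant function on compact sets of clouds. The proof uses layers like those studied for in-context learning: attention with scalar weights, which interleaves functional gradient steps on labels with transformations of covariates. Eight such layers, with 80 scalar parameters in total, separate any two non-congruent clouds for almost every choice of the parameters. The same statement is false in dimension six.

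## 1 Introduction

A network that predicts a property of a molecule should give the same answer when the atoms are moved rigidly or renumbered. It should also be able to give different answers for different shapes. An architecture with the second property is called *complete*. If it is incomplete, there are pairs of inputs that no amount of training can tell apart.

Pozdnyakov and Ceriotti (2022) showed that message passing on distances is incomplete in $\mathbb R^3$, even when all pairs of points communicate. Completeness can be restored by processing triples of points (Delle Rose et al., 2023; Hordan et al., 2024; Li et al., 2025), or by using tensors of unbounded degree (Dym and Maron, 2021).

EGNN (Satorras et al., 2021) lies between these results. Its messages see only scalar features and distances, and its one additional ability is to *move the points* between layers. Since it overwrites the old positions, a point cannot keep a local coordinate frame. Moreover, on highly regular clouds the only available motion is radial. This leaves two questions.

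> **(Q1)** *Can EGNN distinguish **every** pair of non-congruent clouds in $\mathbb R^3$?*
>
> **(Q2)** *Can **one** EGNN approximate an arbitrary continuous invariant function?*

We answer both affirmatively, using layers similar to those in the analysis of in-context learning by Cheng, Chen and Sra (2023). They show that attention with a kernel activation performs gradient descent in function space. The iterate has no memory of its own and is encoded in the displaced labels. They also identify stationary points of training at which, for isotropic data, the weights are multiples of the identity and each layer displaces the covariates too.

Such a layer commutes with rotations, and after two modifications it becomes an EGNN layer. We use the covariate transformation as memory, which resembles the way their construction uses labels. **A generic displacement stores a whole family of vector fields in the positions, and the next layer reads them from the distances.** This reconstructs the cloud unless all of the fields are radial. In that case, a theorem of Leech (1957) on particles in equilibrium reduces the problem to a short list of shapes.

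### 1.1 Main Contributions

1. In Propositions 1–3, we determine what label steps and covariate steps can record. Two attention heads suffice to record all displacements at once.
2. In Theorem 1, we show that **eight layers separate any two non-congruent labelled clouds in $\mathbb R^3$**. Symmetric clouds, planar clouds and repeated points are all allowed.
3. In Theorem 2, we show that $8n+1$ such blocks separate all $n$-point clouds simultaneously. On bounded sets they can run in sequence inside one EGNN, which is therefore **universal**.
4. In Proposition 4, we show that the restriction on dimension cannot be dropped.

| Result | Dimension | Covariate steps | Conclusion |
|---|---|---|---|
| Pozdnyakov and Ceriotti (2022) | $3$ | none | incomplete at any depth |
| **Theorem 1** | $3$ | $3$ | separates any given pair |
| **Theorem 2** | $3$ | $O(n)$ | separates all pairs; universal |
| Proposition 4 | $\ge 6$ | any number | incomplete at any depth |

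### 1.2 Related Work

The closest results concern *generic* clouds. Distance-based message passing separates all clouds outside an exceptional set (Hordan et al., 2024; Li et al., 2025). Sverdlov and Dym (2025) prove generic completeness on connected graphs for networks with several vector features. Theorem 1 has no exceptional set of clouds and uses one vector per point. Each layer handles $n^2$ pairs, whereas the complete triple-based models above handle order $n^3$ triples.

Joshi et al. (2023) and Cen et al. (2024) show that features of low degree cannot encode the *orientation* of certain symmetric objects. That is consistent with our results, which concern congruence.

Several of our tools are known. Encoding multisets by generic analytic functions, and the dimension count in Theorem 2, follow Dym and Gortler (2022) and Amir et al. (2023). Reconstruction relative to an anchor also underlies Delle Rose et al. (2023). Proposition 4 uses the balanced embeddings of strongly regular graphs studied by Cohn et al. (2010). For linear attention, covariate transformations go back to von Oswald et al. (2023) and Ahn et al. (2023).

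## 2 Setup: Point clouds and attention with scalar weights

**Input data.** A *cloud* is a tuple $Z=((x_i,y_i))_{i=1}^n$ of tokens, with positions (covariates) $x_i\in\mathbb R^d$ and labels $y_i>0$, such as atomic numbers. Unlabelled clouds have $y_i=1$. Except in Section 4.3, $d=3$. Two clouds are *congruent* if one becomes the other after a permutation of the tokens and a map $x\mapsto Ux+b$ with $U$ orthogonal.

**Attention layers.** The *key* of an ordered pair of tokens is
$$\kappa_{ij}=\big(y_i,\ y_j,\ \|x_i-x_j\|^2\big)\in\mathbb R^3 .$$
A layer has two heads. Head $s$ has parameters $a_s,r_s\in\mathbb R$ and $w_s\in\mathbb R^3$, and activation $h^s_{ij}=\exp\langle w_s,\kappa_{ij}\rangle$. The layer computes
$$x_i^+=x_i+\sum_{s=1}^2a_s\sum_{j=1}^n h^s_{ij}\,(x_j-x_i),\qquad y_i^+=y_i+\sum_{s=1}^2r_s\sum_{j=1}^n h^s_{ij}\,y_j. \tag{2.1}$$
It is a *label step* if $a_1=a_2=0$, and a *covariate step* if $r_1=r_2=0$.

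**The output.** A *block* consists of eight layers, with parameters $\theta\in\mathbb R^{80}$. Its output $\mathsf{TF}_\theta(Z)$ is the sum of the final labels. This function is real analytic in $(\theta,Z)$ and takes equal values on congruent clouds.

### 2.1 Examples of related modules

**Example 1 (Functional gradient descent).** Take one head with $a=0$, $r<0$ and $w=(0,0,-b)$, where $b>0$. Then (2.1) is the residual update in Proposition 1 of Cheng, Chen and Sra, for the Gaussian kernel. Allowing $a\ne0$ corresponds to the value matrix $\operatorname{diag}(aI,r)$ in their Theorem 2. We make two modifications: we use $x_j-x_i$ in place of $x_j$, to respect translations, and we let labels enter the activation.

**Example 2 (EGNN).** An EGNN keeps a position $x_i$ and a list of scalar features $g_i$, initialized from $y_i$. A layer computes
$$m_{ij}=\phi_e\big(g_i,g_j,\|x_i-x_j\|^2\big),\qquad x_i^+=x_i+\sum_{j\ne i}\phi_x(m_{ij})(x_i-x_j),\qquad g_i^+=\phi_h\Big(g_i,\sum_{j\ne i}m_{ij}\Big).$$
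The output is $\rho(\sum_i g_i)$. The maps $\phi_e,\phi_x,\phi_h,\rho$ are continuous, and in practice are multilayer perceptrons (MLPs). Layer (2.1) is the case $g_i=y_i$ and $m_{ij}=(-\sum_sa_sh^s_{ij},\ \sum_sr_sh^s_{ij}y_j)$, with the term $j=i$ absorbed into $\phi_h$.

## 3 Attention *can* store geometry in its tokens

Throughout this section, we fix two $n$-point clouds and apply the same layers to both. A *token* is any of their $2n$ tokens, and a *pair* is an ordered pair of tokens from the same cloud.

A quantity attached to tokens is **visible** at a given layer if it is a function of the token's current label. A quantity attached to pairs is visible if it is a function of the current key. In both cases, one function must serve for both clouds. The clouds are **matched** if their multisets of current labels agree. On matched clouds, every visible token quantity has the same multiset of values.

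We use two standard facts.

- For a finite set $\mathcal K\subset\mathbb R^3$, the functions $w\mapsto e^{\langle w,t\rangle}$, $t\in\mathcal K$, are linearly independent. Equivalently, the vectors $e_w=(e^{\langle w,t\rangle})_{t\in\mathcal K}$ span $\mathbb R^{\mathcal K}$.
- A nonzero real analytic function on $\mathbb R^k$ vanishes only on a null set.

### 3.1 Label steps record neighborhoods

**Proposition 1.** *There is a label step that keeps the labels positive and makes the multiset of old keys $\{\!\{\kappa_{ij}\}\!\}_{j}$ visible at each token $i$. If the clouds were not matched, the step can also be chosen so that their sums of new labels differ.*

*Proof.* Use one head, so that the new label is $y_i+r\sum_jy_je^{\langle w,\kappa_{ij}\rangle}$. The coefficient $y_j$ is positive and is an entry of $\kappa_{ij}$. By linear independence, tokens with different multisets of keys give different analytic functions of $(r,w)$. Likewise, unmatched clouds have different multisets of all $n^2$ keys, so their sums give different functions. Choose $(r,w)$ outside the finitely many resulting null sets, with $|r|$ small. ∎

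The new label determines the old one. Hence this step preserves visibility, and clouds matched after it were matched before it.

### 3.2 Covariate steps record all displacements at once

Let $\mathcal K$ be the set of current keys. For $t\in\mathcal K$ and $\varphi\in\mathbb R^{\mathcal K}$, define
$$D_i^t=\sum_{j:\ \kappa_{ij}=t}(x_j-x_i),\qquad x_i^\varphi=x_i+\sum_{t\in\mathcal K}\varphi(t)D_i^t. \tag{3.1}$$
We call the $D_i^t$ the *class sums* of $i$. A *test* is a polynomial of degree at most two, with rational coefficients, in the coordinates of all $2n$ positions. A difference of two squared distances is an example.

**Proposition 2.** *There is a covariate step $x\mapsto x^+$ such that every test $q$ satisfies*
$$q(x^+)=0\quad\Longrightarrow\quad q(x^\varphi)=0\ \text{ for all }\varphi\in\mathbb R^{\mathcal K}.$$

*Proof.* A covariate step gives $x^+=x^\varphi$ with $\varphi=a_1e_{w_1}+a_2e_{w_2}$. For a test $q$, the function $g(\varphi)=q(x^\varphi)$ is a polynomial of degree at most two.

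Suppose that $g(a_1e_{w_1}+a_2e_{w_2})$ vanishes for all parameters. Consider the coefficients of $1$, $a_1$ and $a_1a_2$. They show that $g(0)=0$, that the linear part of $g$ vanishes on every $e_w$, and that its symmetric bilinear part vanishes on every $(e_{w_1},e_{w_2})$. Since the $e_w$ span, $g\equiv0$.

Thus each test with $g\not\equiv0$ vanishes at $x^+$ only for a null set of parameters. There are countably many tests, so we can avoid all of these sets. ∎

Apply the proposition to two pairs with the same new key. They have the same polynomial $\varphi\mapsto\|x_i^\varphi-x_j^\varphi\|^2$, so its coefficients are visible. The constant term is the old squared distance, so this step also preserves visibility. The quadratic terms reveal
$$\langle D_i^t-D_j^t,\ D_i^u-D_j^u\rangle,\qquad t,u\in\mathcal K. \tag{3.2}$$

### 3.3 Composing the two kinds of step

If two families of vectors $(p_i)$ and $(q_i)$ each sum to zero over a cloud, then
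$$\sum_j\langle p_i-p_j,q_i-q_j\rangle=n\langle p_i,q_i\rangle+\sum_j\langle p_j,q_j\rangle. \tag{3.3}$$
Summing over $i$ gives $2n\sum_j\langle p_j,q_j\rangle$. So if the left side is visible and the clouds are matched, the last term is the same in both clouds, and $\langle p_i,q_i\rangle$ is visible.

**Proposition 3.** *Apply the step of Proposition 2 and then the step of Proposition 1. Suppose that the clouds are matched afterwards. Then the class sizes $|\{j:\kappa_{ij}=t\}|$ and the inner products $\langle D_i^t,D_i^u\rangle$, all defined before the two steps, are visible at each token $i$.*

*Proof.* After the covariate step, the old keys and the quantities (3.2) are visible on pairs. After the label step, their joint multiset over $j$ is visible at $i$. This gives the class sizes.

We have $D_i^t=0$ unless the first entry of $t$ is the old label of $i$. It is therefore enough to consider keys $t,u$ with a common first entry $c$, and tokens $i$ with old label $c$.

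Suppose some token has an old label other than $c$. Since the clouds are matched, each contains such a token $j$. For any such $j$, (3.2) equals $\langle D_i^t,D_i^u\rangle$.

Otherwise all old labels equal $c$. Then $\kappa_{ij}=\kappa_{ji}$, so $\sum_iD_i^t=\sum_iD_i^u=0$ in each cloud, and (3.3) applies. ∎

## 4 Completeness Results

### 4.1 Theorem 1: Eight layers separate any two clouds

**Theorem 1.** *Let $Z$ and $\widetilde Z$ be non-congruent $n$-point clouds in $\mathbb R^3$. Then*
$$\mathsf{TF}_\theta(Z)\ne\mathsf{TF}_\theta(\widetilde Z)\qquad\text{for almost every }\theta\in\mathbb R^{80}.$$
*In particular, EGNN is complete in $\mathbb R^3$.*

The proof is in Appendix A. After centering the clouds, it splits into two cases.

In the first case, some token has a class sum $v_i$ that is independent of $x_i$, and $(x_i,v_i)$ serves as a frame. The obstacle is that distances reveal only the symmetrized product $\langle x_i,v_j\rangle+\langle v_i,x_j\rangle$. This leaves up to four possibilities for the frame of a neighbor. We show that these possibilities are affinely independent, so one more sum over neighbors determines how often each occurs.

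In the second case, all class sums at nonzero points are radial. The directions of the points then form one of Leech's configurations, and we show that these, with their labels, are determined by distance statistics.

We note three limits of the theorem. It concerns exact arithmetic and gives no lower bound on the difference between outputs. It uses all pairs of points, with no cutoff radius. Mirror images count as congruent, as they must for EGNN.

### 4.2 Theorem 2: One network separates all clouds at once

Let $\mathcal D_R$ be the set of $n$-point clouds in $\mathbb R^3$ whose diameter and labels are less than $R$.

**Theorem 2.** *Fix $n$ and let $N=8n+1$.*

*(A) There are $\theta_1,\dots,\theta_N$ such that $Z\mapsto(\mathsf{TF}_{\theta_k}(Z))_{k\le N}$ separates all non-congruent $n$-point clouds.*

*(B) For every $R$, there is an EGNN with $8N$ layers, $N+2$ scalar features and one position per point, whose pooled features $\sum_ig_i$ separate all non-congruent clouds in $\mathcal D_R$.*

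*(C) Let $\Omega$ be a compact set of $n$-point clouds, and let $f:\Omega\to\mathbb R$ be continuous and equal on congruent clouds. For every $\varepsilon>0$, some EGNN with $8N$ layers, all of whose maps are MLPs, approximates $f$ to within $\varepsilon$ on $\Omega$.*

The proof is in Appendix B. Part (B) needs its own argument, because a network with one position per point cannot run the blocks of (A) in parallel.

### 4.3 Completeness fails in dimension six

**Proposition 4.** *For every $d\ge6$, there are two non-congruent unlabelled 16-point clouds in $\mathbb R^d$ on which all EGNNs agree.*

*Proof.* The $4\times4$ rook's graph and the Shrikhande graph are non-isomorphic strongly regular graphs with parameters $(16,6,2,2)$. Each adjacency matrix $A$ has eigenvalues $6,2,-2$, with multiplicities $1,6,9$. The projector onto the eigenspace of $2$ is
$$E=\tfrac14(A+2I)-\tfrac18\mathbf 1\mathbf 1^\top .$$
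Write $E=X^\top X$ with $X\in\mathbb R^{6\times16}$, and take the columns of $X$ as positions. The squared distance is $1/2$ between adjacent vertices and $1$ between non-adjacent ones, so the two clouds are not congruent.

We claim that at every layer all 32 tokens have the same features, and the positions are $\lambda X$ with the same $\lambda$ in both clouds. If this holds at one layer, then the messages depend only on adjacency. By regularity, the new features agree. Since $XA=2X$ and $X\mathbf 1=0$, the position update multiplies both clouds by the same scalar. The claim follows by induction. ∎

## 5 Summary and Future Directions

Moving the points is enough to remove the incompleteness of distance-based message passing in three dimensions. The moves act as memory, and the clouds on which they reveal no frame are rigid enough to be recognized directly. Three questions remain.

- **Dimensions four and five.** We do not know whether EGNN is complete there. Our proof uses both Leech's classification and the fact that a plane in $\mathbb R^3$ has a single normal direction.
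- **Stability.** How small can the difference between outputs be, relative to the distance between two congruence classes?
- **Vector outputs.** Theorem 2 covers invariant targets such as energies. Can the final positions approximate every continuous equivariant map?

## References

- K. Ahn, X. Cheng, H. Daneshmand, S. Sra. Transformers learn to implement preconditioned gradient descent for in-context learning. NeurIPS, 2023.
- T. Amir, S. Gortler, I. Avni, R. Ravina, N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. NeurIPS, 2023.
- J. Cen, A. Li, N. Lin, Y. Ren, Z. Wang, W. Huang. Are high-degree representations really unnecessary in equivariant graph neural networks? NeurIPS, 2024.
- X. Cheng, Y. Chen, S. Sra. Transformers implement functional gradient descent to learn non-linear functions in context. arXiv:2312.06528, 2023.
- H. Cohn, N. Elkies, A. Kumar, A. Schürmann. Point configurations that are asymmetric yet balanced. Proc. Amer. Math. Soc. 138, 2010.
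- V. Delle Rose, A. Kozachinskiy, C. Rojas, M. Petrache, P. Barceló. Three iterations of (d−1)-WL test distinguish non isometric clouds of d-dimensional points. NeurIPS, 2023.
- N. Dym, S. Gortler. Low dimensional invariant embeddings for universal geometric learning. Found. Comput. Math.; preprint 2022.
- N. Dym, H. Maron. On the universality of rotation equivariant point cloud networks. ICLR, 2021.
- S. Hordan, T. Amir, S. Gortler, N. Dym. Complete neural networks for complete Euclidean graphs. AAAI, 2024.
- C. Joshi, C. Bodnar, S. Mathis, T. Cohen, P. Liò. On the expressive power of geometric graph neural networks. ICML, 2023.
- J. Leech. Equilibrium of sets of particles on a sphere. Math. Gazette 41, 1957.
- Z. Li, X. Wang, S. Kang, M. Zhang. On the completeness of invariant geometric deep learning models. ICLR, 2025.
- S. Pozdnyakov, M. Ceriotti. Incompleteness of graph neural networks for points clouds in three dimensions. Mach. Learn.: Sci. Technol. 3, 2022.
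- V. G. Satorras, E. Hoogeboom, M. Welling. E(n) equivariant graph neural networks. ICML, 2021.
- Y. Sverdlov, N. Dym. On the expressive power of sparse geometric MPNNs. ICLR, 2025.
- J. von Oswald et al. Transformers learn in-context by gradient descent. ICML, 2023.

# Appendix

## A Theorem 1: Eight layers separate any two clouds

### A.1 Proof of Theorem 1

By analyticity, it suffices to find one $\theta$ that separates the clouds. Translate each cloud so that its positions sum to zero. Choose the layers as follows, taking label steps from Proposition 1 and covariate steps from Proposition 2.

| Layer | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Step | label | label | covariate | label | covariate | covariate | label | label |

If the clouds are not matched after layer 7, then layer 8 separates them. We assume that they are matched after layer 7, and hence after every earlier layer, and prove that they are congruent.

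Below, $x_i$ and $y_i$ always denote the input. We write $x'$ and $x''$ for the positions after layers 3 and 5. We write $\kappa$, $\kappa'$ and $\kappa''$ for the keys after layers 2, 4 and 5. The class sums $D_i^t$ refer to $x$ and $\kappa$.

**What the first four layers reveal.** After layer 1, $\|x_i\|^2$ is visible by (3.3). Hence $\langle x_i,x_j\rangle$ is visible on pairs.

For a unit vector $u$, let its *profile* $\chi(u)$ be the multiset of $(\|x_j\|,y_j)$ over the tokens of the cloud on the open ray through $u$. After layer 2, the profile of $x_i/\|x_i\|$ is visible at every token with $x_i\ne0$.

After layer 4, the sizes of the $\kappa$-classes and the inner products $\langle D_i^t,D_i^u\rangle$ are visible by Proposition 3. So are the products $\langle x_i,D_i^t\rangle$, because $x_i=-\frac1n\sum_tD_i^t$.

#### Case 1: $x_i$ and $D_i^s$ are linearly independent for some token $i$ and key $s$

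Suppose that $i$ belongs to $Z$. Choose a token $\tilde\imath$ of $\widetilde Z$ with the same label after layer 7. Let $C$ be the set of tokens that have the same label as $i$ after layer 4, so that $\tilde\imath\in C$. Define
$$v_j=D_j^s\quad(j\in C),\qquad v_j=0\quad(j\notin C).$$
The Gram matrix of $(x_j,v_j)$ is visible after layer 4. For all $j\in C$, it is the same invertible matrix.

**Transferring tests to the input.** We claim that every test $q$ satisfies
$$q(x'')=0\quad\Longrightarrow\quad q(x+av)=0\ \text{ for all }a\in\mathbb R. \tag{A.1}$$
The condition "$j\in C$ and $\kappa_{jk}=s$" is a function of $\kappa'_{jk}$. Let $\psi$ be its indicator, and define the integer matrix $\Psi$ by
$$(\Psi z)_j=\sum_k\psi(\kappa'_{jk})(z_k-z_j).$$
Then $v=\Psi x$. Proposition 2 at layer 5, with $\varphi=a\psi$, gives $q((I+a\Psi)x')=0$. For rational $a$, the map $z\mapsto q((I+a\Psi)z)$ is itself a test. Proposition 2 at layer 3, with $\varphi=0$, then gives $q((I+a\Psi)x)=0$. Continuity in $a$ proves (A.1).

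**What the two anchors share.** For each key $t$ after layer 5, put
$$T_t=\{j:\kappa''_{ij}=t\},\qquad P_t=\sum_{j\in T_t}x_j,\qquad Q_t=\sum_{j\in T_t}v_j,$$
$$W_t(a)=P_t+aQ_t-|T_t|\,(x_i+av_i).$$
Define the same objects, with tildes, from $\tilde\imath$.

Proposition 3 at layers 6 and 7 gives $|T_t|=|\widetilde T_t|$. It also shows that the vectors $\sum_{j\in T_t}(x''_j-x''_i)$ have the same inner products as their counterparts at $\tilde\imath$. Each of these equalities is the vanishing of a test at $x''$. By (A.1),
$$\langle W_t(a),W_u(a)\rangle=\langle\widetilde W_t(a),\widetilde W_u(a)\rangle\qquad\text{for all }t,u,a. \tag{A.2}$$

Pairs with the same key $\kappa''$ have the same distance in $x''$. By (A.1), they have the same distance in $x+av$ for every $a$. Expand the squared distance in powers of $a$, and subtract the visible Gram matrices of the two endpoints. It follows that for $j\in T_t$, the three numbers
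$$\langle x_i,x_j\rangle,\qquad \langle x_i,v_j\rangle+\langle v_i,x_j\rangle,\qquad \langle v_i,v_j\rangle \tag{A.3}$$
depend only on $t$. They take the same values for $\tilde\imath$ and $j\in\widetilde T_t$.

**Aligning the sums.** Apply an orthogonal map to $\widetilde Z$ so that $x_{\tilde\imath}=x_i$ and $v_{\tilde\imath}=v_i$. This preserves (A.2) and (A.3). Let $\Pi$ be the plane spanned by $x_i$ and $v_i$, and let $\nu$ be a unit normal to it.

We have $x_i=-\frac1n\sum_tW_t(0)$. Also, $v_i$ is the sum of $W_t(0)$ over those $t$ whose earlier key $\kappa$ is $s$. The same formulas hold with tildes. So (A.2) at $a=0$ shows that $P_t-\widetilde P_t$ is orthogonal to $\Pi$. Summing the last two quantities of (A.3) over $T_t$ and $\widetilde T_t$ then shows that $Q_t-\widetilde Q_t$ is orthogonal to $\Pi$.

Thus $W_t(a)$ and $\widetilde W_t(a)$ have the same projection onto $\Pi$. Let $\ell_t(a)=\langle\nu,P_t+aQ_t\rangle$, and define $\tilde\ell_t$ in the same way. Equation (A.2) becomes
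$$\ell_t\ell_u=\tilde\ell_t\tilde\ell_u\quad\text{in }\mathbb R[a].$$
If all $\ell_t$ vanish, so do all $\tilde\ell_t$. Otherwise fix $u$ with $\ell_u\neq0$. Then $\tilde\ell_u=\pm\ell_u$, and hence $\tilde\ell_t=\pm\ell_t$ with one sign for all $t$. After reflecting $\widetilde Z$ in $\Pi$ if necessary,
$$P_t=\widetilde P_t,\qquad Q_t=\widetilde Q_t\qquad\text{for all }t. \tag{A.4}$$

**Putting everything together.** A multiset supported on an affinely independent set is determined by its size and its sum. Fix $t$ with $T_t$ nonempty. The tokens $j\in T_t\cup\widetilde T_t$ have a common input label and a common norm, and either all or none of them lie in $C$.

Suppose none lie in $C$. Then $v_j=0$, so (A.3) determines the projection of $x_j$ onto $\Pi$. Since the norm is known, at most two positions are possible. By (A.4), they occur equally often in $T_t$ and $\widetilde T_t$.

Suppose all lie in $C$. Choose an invertible $2\times2$ matrix $M$ such that $F_j=[\,x_j\ \ v_j\,]M$ has orthonormal columns. One $M$ works for every $j\in C$. By (A.3), the symmetric part of $F_i^\top F_j$ is the same for all $j\in T_t\cup\widetilde T_t$. By Lemma 1 below, these $F_j$ lie in one affinely independent set. Their sums over $T_t$ and $\widetilde T_t$ agree by (A.4). So the two multisets of $F_j$ agree, and therefore so do the two multisets of $x_j$.

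The classes $T_t$ and $\widetilde T_t$ partition the two clouds, which are thus congruent.

#### Case 2: $D_i^s$ is a multiple of $x_i$ whenever $x_i\ne0$

For either cloud, let $\mathcal U$ be the set of directions of its nonzero positions, colored by the profile $\chi$. We claim that for every $u\in\mathcal U$, color $c$ and number $\gamma$,
$$\sum_{u'\in\mathcal U:\ \chi(u')=c,\ \langle u,u'\rangle=\gamma}u'\ \in\ \mathbb Ru. \tag{A.5}$$
Take a token $i$ with direction $u$. Let $\varrho$ be the largest radius in $c$, and let $\mu$ be the number of entries of $c$ with that radius. The tokens with profile $c$, radius $\varrho$ and cosine $\gamma$ to $u$ form a union of $\kappa$-classes of $i$. Their positions therefore sum to a multiple of $u$. That sum is $\varrho\mu$ times the sum in (A.5), which proves the claim.

Call the multiset of angles from $u$ to the points of $\mathcal U$ its *angle list*. We can count directions by counting tokens, giving a token of profile $c$ the weight $1/|c|$. Since class sizes are visible after layer 4, so is the angle list of each token's direction. The clouds are matched, so their direction sets have the same multiset of pairs (color, angle list).

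By Lemma 2 below, an orthogonal map takes one direction set to the other and preserves profiles. It therefore matches all tokens away from the origin. The labels of the tokens at the origin also agree, because $(\|x_i\|,y_i)$ is visible. The clouds are congruent. ∎

### A.2 Key Lemmas

**Lemma 1.** *Let $F_0\in\mathbb R^{3\times2}$ have orthonormal columns, and let $S$ be a symmetric $2\times2$ matrix. Then the set*
$$\{F\in\mathbb R^{3\times2}:\ F^\top F=I,\ \ F_0^\top F+F^\top F_0=2S\}$$
*has at most four elements and is affinely independent.*

*Proof.* Choose coordinates in which the columns of $F_0$ are the first two basis vectors. Let $J$ be the planar rotation by $90^\circ$. The first two rows of $F$ form a matrix $B=S+\tau J$ for some $\tau\in\mathbb R$. The third row $w^\top$ satisfies
$$ww^\top=I-B^\top B=I-S^2-\tau^2I-\tau(SJ-JS). \tag{A.6}$$
This matrix is positive semidefinite and singular, so $B$ has operator norm one.

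Write $S=\alpha I+S_0$, where $S_0$ has eigenvalues $\pm\beta$ and $\beta\ge0$. On $\mathbb C=\mathbb R^2$, the matrix $B$ acts as $z\mapsto(\alpha+\mathrm i\tau)z+\zeta\bar z$ with $|\zeta|=\beta$. Its norm is $\sqrt{\alpha^2+\tau^2}+\beta$. Hence $\tau=\pm\tau_0$ for a number $\tau_0\geq0$ determined by $S$. For each $\tau$, (A.6) determines $w$ up to sign.

If $\tau_0=0$, the set has at most two elements. If $\beta=0$, then $B$ is orthogonal and $w=0$, so again it has at most two.

Otherwise, let $w_+$ and $w_-$ solve (A.6) for $\tau_0$ and $-\tau_0$. Then
$$w_+w_+^\top-w_-w_-^\top=-2\tau_0(SJ-JS)=-4\tau_0S_0J$$
has rank two, so $w_+$ and $w_-$ are linearly independent. The four points $(\tau_0,\pm w_+)$ and $(-\tau_0,\pm w_-)$ are therefore affinely independent. Since $(\tau,w)\mapsto F$ is affine and injective, the lemma follows. ∎

**Lemma 2.** *Suppose that two finite colored subsets of the unit sphere in $\mathbb R^3$ satisfy (A.5) and have the same multiset of pairs (color, angle list). Then an orthogonal map takes one to the other and preserves colors.*

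*Proof.* Summing (A.5) over colors shows that both sets are balanced. Each is therefore of one of the types (a)–(d) in Appendix C.

**The uncolored sets are congruent.** The angle lists determine $m=|\mathcal U|$ and
$$\sum_{u,u'}\langle u,u'\rangle^2=\Big\|\sum_uuu^\top\Big\|_F^2 .$$
Type (a) is the case $m\le2$. In types (b), (c) and (d), this quantity equals $m^2/2$, $(m-2)^2/2+4$ and $m^2/3$, respectively. Type (c) has $m\ge5$. So the only coincidence is between (c) and (d) at $m=6$, where both sets are the octahedron.

Within (a), (b) or (c), the size determines the set. Within (d), the sizes are
$$4,10;\qquad 6,8,12,14,18,20,26;\qquad 12,20,30,32,42,50,62 .$$
Only 12 and 20 are repeated. The cubic sets of these sizes contain right angles, while the icosahedron and dodecahedron do not. We may thus assume that we have two colorings of the same set $\mathcal U$.

**Types (a)–(c).** In type (a), the number of points of each color determines the coloring up to symmetry.

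In type (c), apply (A.5) at an equatorial point with $\gamma=0$, and take the component along the polar axis. This shows that the poles have the same color. For the octahedron, the same argument applies to each of the three axes. Its axes can be permuted freely, so the color counts determine the coloring up to symmetry.

For the remaining sets of types (b) and (c), let $u$ be a vertex of the $k$-gon. The only points at angle $2\pi/k$ from $u$ are its two neighbors, so they share a color by (A.5). The polygon is therefore monochromatic or alternates between two colors. The poles, if present, are recognized by having exactly $k$ right angles in their lists. The data thus determine the color of the poles and the colors of the polygon, and hence the coloring up to rotation.

**Type (d), other than the octahedron alone.** Write $\mathcal U$ as a union of the polyhedra named in Appendix C. Let $P$ be one of them other than the octahedron. The angle subtended by its edges is:

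| Tetrahedron | Cube | Cuboctahedron | Icosahedron | Dodecahedron | Icosidodecahedron |
|---|---|---|---|---|---|
| $109.5^\circ$ | $70.5^\circ$ | $60^\circ$ | $63.4^\circ$ | $41.8^\circ$ | $36^\circ$ |

By the table in Appendix C, this angle occurs in $\mathcal U$ only along the edges of $P$. This has two consequences. First, the angle list of a point identifies its polyhedron, the octahedron being identified by elimination. Second, by (A.5), the neighbors of a vertex of $P$ that have any one color have tangent directions summing to zero.

For the tetrahedron, cube, dodecahedron and icosahedron, the tangent directions form a regular triangle or pentagon. No proper nonempty subset sums to zero, so all neighbors of a vertex share a color. Color is therefore preserved by walks of even length. It follows that $P$ is monochromatic, except that a cube may split into its two tetrahedra.

The edges of the cuboctahedron and icosidodecahedron lie on equatorial hexagons and decagons, with two through each vertex. The tangent directions at a vertex are $\pm d_1,\pm d_2$, with $d_1,d_2$ independent, so opposite neighbors share a color. Join all such opposite neighbors to form a graph. This graph is a union of equatorial triangles or pentagons, and it is invariant under the rotation group $G$ of $P$.

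The stabilizer of a component of this graph contains the half-turn about each point of the component. The half-turns from one triangle or pentagon generate a dihedral group of order 6 or 10, which is a maximal subgroup of $G\cong S_4$ or $G\cong A_5$. The second triangle or pentagon through a vertex supplies a half-turn outside that subgroup. So the stabilizer is $G$. As $G$ is transitive on $P$, the graph is connected and $P$ is monochromatic.

Finally, suppose that $\mathcal U$ contains the octahedron and another polyhedron. The points at $54.7^\circ$ from a vertex of a tetrahedron or cube form one face of the octahedron. The points at $45^\circ$ from a vertex of the cuboctahedron form one edge. By (A.5), these faces or edges are monochromatic. They connect all six vertices, so the octahedron is monochromatic.

The color counts on each polyhedron are determined by the data. So the two colorings agree, up to exchanging the two tetrahedra of a cube. The map $-I$ makes this exchange and preserves the other polyhedra. ∎

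## B Theorem 2: One network separates all clouds at once

We use the following fact. The zeros of a nonzero analytic function $g$ on a connected analytic manifold are covered by countably many connected analytic submanifolds of smaller dimension. Indeed, in a chart, each zero lies in a set $\{\partial^\alpha g=0,\ \nabla\partial^\alpha g\ne0\}$ for some multi-index $\alpha$. In dimension zero there are no zeros.

**Proof of (A).** Pairs of clouds form a connected open subset of $\mathbb R^{8n}$. Let $B_k$ be the set of non-congruent pairs that are not separated by $\theta_1,\dots,\theta_k$. We choose the parameters inductively so that $B_k$ is covered by countably many connected analytic submanifolds of dimension at most $8n-k$.

Given such a cover, discard the manifolds that miss $B_k$, and pick one pair from $B_k$ in each of the others. By Theorem 1, almost every $\theta_{k+1}$ separates all of these countably many pairs. The function $\mathsf{TF}_{\theta_{k+1}}(Z)-\mathsf{TF}_{\theta_{k+1}}(\widetilde Z)$ is then analytic and not identically zero on each manifold. The fact above gives the required cover of $B_{k+1}$. Hence $B_{8n+1}$ is empty.

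**Proof of (B).** Run $N$ blocks in sequence. Each block receives the positions produced by its predecessor, together with the *original* labels. One scalar feature keeps the original label, one holds the working label, and $N$ store the final labels of the blocks. By Example 2, this is an EGNN whose pooled features include all $N$ block outputs.

Let $\Gamma_\theta$ be the map that updates the positions by one block and restores the labels. When all coefficients $a_s$ vanish, $\Gamma_\theta$ is the identity. The set $\mathcal D_R$ is convex, and is bounded modulo translations. The difference $\Gamma_\theta-\mathrm{id}$ is smooth and invariant under translations. So there is a nonempty open set of parameters, with all $a_s$ small, for which $\Gamma_\theta-\mathrm{id}$ is $\frac12$-Lipschitz on $\mathcal D_R$ and $\Gamma_\theta(\mathcal D_R)\subset\mathcal D_{R+1}$.

For these parameters, $\Gamma_\theta$ is injective on $\mathcal D_R$. It also commutes with every congruence $\sigma$, and $\sigma$ preserves $\mathcal D_R$. Hence $\Gamma_\theta(\widetilde Z)=\sigma\Gamma_\theta(Z)$ implies $\widetilde Z=\sigma Z$. In other words, non-congruent clouds remain non-congruent.

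Now repeat the induction of (A) on $\mathcal D_R\times\mathcal D_R$, choosing $\theta_{k+1}$ from the open set associated with $\mathcal D_{R+k}$. The selected pairs are still non-congruent after $k$ blocks, so Theorem 1 applies to their images. The output of block $k+1$ is analytic in the original cloud, so the dimension drops as before.

**Proof of (C).** Choose $R$ with $\Omega\subset\mathcal D_R$, and let $\Phi$ be the pooled feature map from (B). The function $f$ is constant on the fibers of $\Phi|_\Omega$. Since $\Omega$ is compact, $f=\rho\circ\Phi$ for a continuous function $\rho$ on $\Phi(\Omega)$. By Tietze's theorem, $\rho$ extends continuously to the whole space.

On $\Omega$, each of the finitely many maps in this network receives inputs from a compact set. Approximate each map uniformly by an MLP on a compact neighborhood of that set. By uniform continuity, sufficiently accurate approximations change the output by less than $\varepsilon$. ∎

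## C Background on Balanced Configurations

A finite subset $\mathcal U$ of the unit sphere is *balanced* if, for every $u\in\mathcal U$ and every angle, the points of $\mathcal U$ at that angle from $u$ sum to a multiple of $u$. Equivalently, it is in equilibrium on the sphere under every force law that depends only on distance.

**Theorem 3** (Leech, 1957; see Cohn et al., 2010). *Every point of a balanced subset of the unit sphere in $\mathbb R^3$ lies on the axis of a nontrivial rotation that preserves the set. Explicitly, a balanced set is one of the following:*

*(a) the empty set, one point, or two antipodal points;*

*(b) a regular $k$-gon on a great circle, with $k\ge3$;*

*(c) such a polygon together with both of its poles;*

*(d) a nonempty union of the vertex set, the set of edge midpoints and the set of face centers of a Platonic solid (any one, two or all three), projected onto the sphere.*

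The sets of type (d) fall into three families:

- a tetrahedron, alone or with the octahedron of its edge midpoints;
- unions of the octahedron (6 points), cube (8) and cuboctahedron (12), which lie on the 4-, 3- and 2-fold axes of the cubic rotation group;
- unions of the icosahedron (12), dodecahedron (20) and icosidodecahedron (30), which lie on the 5-, 3- and 2-fold axes of the icosahedral rotation group.

A tetrahedron is half of a cube, so the first family also lies on the cubic axes. The standard angles between distinct axes are listed below in degrees, rounded to one decimal. The angle between two points on distinct axes is a listed value or its supplement.

| Cubic axes | Angles | Icosahedral axes | Angles |
|---|---|---|---|
| 4 and 4 | 90 | 5 and 5 | 63.4 |
| 3 and 3 | 70.5 | 3 and 3 | 41.8, 70.5 |
| 2 and 2 | 60, 90 | 2 and 2 | 36, 60, 72, 90 |
| 4 and 3 | 54.7 | 5 and 3 | 37.4, 79.2 |
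| 4 and 2 | 45, 90 | 5 and 2 | 31.7, 58.3, 90 |
| 3 and 2 | 35.3, 90 | 3 and 2 | 20.9, 54.7, 69.1, 90 |
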